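# Persuasion Through Simulation, Simplified: Choose the Menu First

Claude

*Autonomous unpublished manuscript*

## Abstract

Which questions should a sender put to a simulated receiver before she tries to persuade the real one? Harris, Immorlica, Lucier and Slivkins showed that, with two states and two actions, an optimal querying policy can be computed in polynomial time. We give a simpler proof. A sender who can see at most $n$ different transcripts uses a menu of at most $n$ messaging policies. By simulating the policies on a menu of cutoff policies, she finds the best one for the true receiver. It therefore suffices to choose the menu, which is a longest-path problem with explicit weights. The argument handles adaptive and non-adaptive queries together, uses no linear programming, and improves both running times.

## 1 Introduction

In Bayesian Persuasion (BP) [KG11], a sender commits to a rule for disclosing information in order to influence a receiver's action. The best rule depends on what the receiver already believes. Harris, Immorlica, Lucier and Slivkins [HILS23] let the sender learn about this belief through $K$ queries to an oracle that simulates the receiver.

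Their main theorem is that optimal querying policies can be computed in polynomial time in Binary BP. With $T$ receiver types, they obtain an optimal adaptive policy in time $O(T^4K)$ and an optimal non-adaptive policy in time $O(T^3K)$ [HILS23, Theorems 4.2 and 5.2].

**Motivation.** The existing proofs nest one optimization inside another. A revelation principle and a linear program give the optimal messaging policy for each interval of types that the queries might leave. A dynamic program then optimizes the queries over these values. The original paper has one such program for each querying regime. Its revision [HILS25] has the simplest proof we know of, and replaces the adaptive program by a reduction to the non-adaptive one. It keeps the linear program and the nested structure.

**Our results.** We reverse the order of optimization. The sender first chooses a *menu* of messaging policies, and the menu determines her queries. The proof has three steps.

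1. One inequality, summed over messages, shows that $T$ explicit *cutoff policies* suffice.
2. A sender with at most $n$ possible transcripts can do no better than to give each type the best of some $n$ cutoff policies. Simulating those policies achieves exactly this.
3. The value of a menu is a sum over its consecutive entries, so the best menu is a longest path.

There is no revelation principle, no linear program, and no table of optimal messaging policies to compute. The only fact we need about an arbitrary querying policy is how many transcripts it has. The running time, including the computation of messaging policies, is $O(T^2\min\{T,2^K\})$ for adaptive queries and $O(T^2\min\{T,K\})$ for non-adaptive queries (Theorem 4.1). The whole proof is in Appendices A and B. It also shows that $K$ adaptive simulation queries are as useful as any $K$ bits about the receiver's type.

We add three complements, none of which the main proof uses. Section 5 gives a short proof of the diminishing-returns theorem of [HILS23]. Section 6.1 covers the part of their Theorem 4.2 that concerns arbitrary partition oracles, where we keep their backward induction. Section 6.2 removes their standing assumption that beliefs are at most $1/2$.

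### 1.1 Related Work

**Persuasion with queries.** The model and the optimality of cutoff policies are due to [HILS23]. Each cutoff policy is the optimal policy of [KG11] for one known belief. The use of binary search and the count $2^K$ come from [HILS25], which also treats real-valued states. We do not revisit that generalization, or the results of [HILS23] on hardness, query costs and commitment. Our recursion has the same shape as their non-adaptive one, but its weights are plain sums rather than optimal values of persuasion problems.

**Segmentation and committee selection.** Choosing $n$ decisions and giving each customer the best one is the viewpoint of *segmentation problems* [KPR04]. The same objective defines the Chamberlin–Courant voting rule, which dynamic programming solves for single-peaked [BSU13] and single-crossing [SYFE15] preferences. Our contribution is to reduce querying to this objective, by observing that simulation can always find the best entry of a menu. The exchange argument in Appendix C and the recursion in Appendix D.2 are adapted from Constantinescu and Elkind [CE21].

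## 2 Model and Preliminaries

**Definition 2.1** (Binary BP). *There is a state $\omega\in\{0,1\}$, and the receiver takes an action $a\in\{0,1\}$. The sender's utility is $a$ and the receiver's is $\mathbb 1\{a=\omega\}$. The receiver has a private type $i\in[T]=\{1,\dots,T\}$, drawn with known probability $w_i$. Given type $i$, the state is $1$ with probability $p_i$.*

We merge types with equal beliefs and order the rest so that $p_1<\dots<p_T$. Write $r_i=p_i/(1-p_i)$. Until Section 6 we adopt the standing assumption of [HILS23, Section 3.1] that $p_T\le 1/2$, so every $r_i\le1$.

**Messaging.** A *messaging policy* $\sigma$ has finitely many messages. It sends message $m$ with probability $x_m$ in state $1$ and $y_m$ in state $0$. By Bayes' rule, type $i$ *accepts* $m$, meaning that he takes action $1$, exactly when

$$(1-p_i)\,y_m\le p_i\,x_m. \tag{1}$$

If one type accepts a message, so does every higher type. The sender's utility from type $i$ is

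$$u_i(\sigma)=\sum_{m\text{ accepted by }i}\big(p_ix_m+(1-p_i)y_m\big).$$

In (1), ties go to action $1$. One may instead let ties follow the sender's recommendation, as in [HILS23]. Acceptance remains monotone in $i$, no utility increases, and our constructions need ties to favor action $1$ only when it is recommended.

**Definition 2.2** (Simulation Queries). *A simulation query is a pair $(\sigma,m)$. Its answer says whether the true type accepts $m$ under $\sigma$. A querying policy makes at most $K\ge1$ queries. It is* non-adaptive *if they are fixed in advance, and* adaptive *if each may depend on earlier answers. The sequence of answers is the* transcript.

The sender runs her querying policy and then commits to a messaging policy that depends on the transcript. Only afterwards does she see the state. If the transcript of type $i$ leads her to $\sigma^{(i)}$, her expected utility is $\sum_i w_iu_i(\sigma^{(i)})$, which she seeks to maximize. Running times count arithmetic operations and table lookups.

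## 3 Which Messaging Policies Matter?

**Definition 3.1** (Cutoff Policy). *For $j\in[T]$, the policy $\sigma_j$ sends message $1$ with probability $1$ in state $1$ and with probability $r_j$ in state $0$. Otherwise it sends message $0$.*

By (1), type $i$ accepts message $1$ exactly when $i\ge j$. Thus the query $(\sigma_j,1)$ asks "is $i\ge j$?". Message $0$ earns the sender nothing, so

$$u_{ij}:=u_i(\sigma_j)=\begin{cases}p_i+(1-p_i)\,r_j&\text{if } j\le i,\\[2pt] 0&\text{if } j>i.\end{cases} \tag{2}$$

**Lemma 3.2.** *For every set $S$ of types, some cutoff policy maximizes $\sum_{i\in S}w_iu_i(\sigma)$ over all messaging policies $\sigma$.*

The proof, in Appendix A, compares each message with the cutoff policy of the lowest type that accepts it.

**Definition 3.3** (Menu). *A menu is a nonempty set $J\subseteq[T]$. Its value is*

$$f(J)=\sum_{i=1}^T w_i\max_{j\in J}u_{ij}.$$

This is what the sender would earn if she knew the type but could only use the policies $\sigma_j$ with $j\in J$.

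## 4 Adaptive and Non-Adaptive Querying Policies

The two regimes differ only in the size of the menu they support. Set

$$n=\begin{cases}\min\{T,\,2^K\}&\text{for adaptive queries},\\ \min\{T,\,K+1\}&\text{for non-adaptive queries}.\end{cases}$$

> **Algorithm 1** Choosing a Menu and Simulating It
>
> - For $1\le j<l\le T+1$, give the edge $j\to l$ the weight $c(j,l)=\sum_{i=j}^{l-1}w_iu_{ij}$.
> - Find a maximum-weight path $j_1\to\dots\to j_k\to T+1$ with $1\le k\le n$. The menu is $J=\{j_1,\dots,j_k\}$.
> - Use the queries $(\sigma_{j_2},1),\dots,(\sigma_{j_k},1)$ to find the last of these policies whose message $1$ the receiver accepts. Ask them all in the non-adaptive case, and use binary search in the adaptive case. Commit to that policy, or to $\sigma_{j_1}$ if there is none.

**Theorem 4.1** (Main Theorem). *In Binary BP with $K$ simulation queries, adaptive or non-adaptive, the sender's optimal expected utility is*

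$$\max_{1\le|J|\le n}f(J).$$

*Algorithm 1 computes an optimal querying policy, together with its messaging policies, in time $O(T^2n)$.*

The upper bound counts transcripts, and the last step of the algorithm attains it. See Appendix B. The running time is $O(T^3)$ in the adaptive case and $O(T^2K)$ in the non-adaptive case, which implies both polynomial bounds of [HILS23].

Because the upper bound only counts transcripts, it applies to other oracles too.

**Corollary 4.2.** *No policy that asks $K$ arbitrary yes/no questions about the type outperforms the best policy with $K$ adaptive simulation queries.*

## 5 Diminishing Returns

Let $G(\mathcal Q)$ be the sender's optimal expected utility after a non-adaptive set $\mathcal Q$ of simulation queries. The following is [HILS23, Theorem 5.5].

**Theorem 5.1.** *For all sets of simulation queries $\mathcal Q\subseteq\mathcal Q'$ and every simulation query $q$,*

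$$G(\mathcal Q\cup\{q\})-G(\mathcal Q)\ \ge\ G(\mathcal Q'\cup\{q\})-G(\mathcal Q').$$

The proof, in Appendix C, takes the optimal cutoffs of two nested intervals and reuses them on two overlapping intervals.

## 6 Extensions

### 6.1 Partition Oracles

Theorem 4.2 of [HILS23] also has a statement for arbitrary finite sets of states and actions. Here the oracle offers $Q$ queries. Each is a partition of $[T]$, and its answer is the part containing the true type. A nonempty set of types is *feasible* if it is the set consistent with the answers to at most $K$ queries. Let $F$ be the number of feasible sets. As in that theorem, the optimal messaging value of each feasible set is given.

**Proposition 6.1.** *An optimal adaptive policy for a partition oracle can be computed in time $O(FKQT)$.*

The argument is the backward induction of [HILS23]. We include it in Appendix D.1 for completeness.

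### 6.2 Beliefs Above One Half

Footnote 6 of [HILS23] presents the assumption $p_T\le1/2$ as being without loss of generality. However, cutoff policies need not be optimal without it.

**Example 6.2.** *Take two equally likely types with beliefs $0.1$ and $0.9$. The cutoff policy of the low type earns $5/9$, and revealing nothing earns $1/2$. Now report the state correctly with probability $0.9$. The high type accepts both reports and the low type accepts the report $1$. The sender earns $(1+0.18)/2=0.59>5/9$.*

The linear program of [HILS25] allows for such policies. We show that the original guarantees survive.

**Theorem 6.3.** *For arbitrary beliefs in $[0,1]$, optimal querying and messaging policies can be computed in time $O(T^3n)$. This is $O(T^4)$ for adaptive queries and $O(T^3K)$ for non-adaptive queries. Theorem 5.1 also continues to hold.*

The proof, in Appendix D.2, replaces the $T$ cutoff policies by $O(T^2)$ policies with at most two messages.

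## 7 Conclusion and Future Work

In Binary BP with beliefs at most $1/2$, a budget on simulation queries is equivalent to a budget on the number of messaging policies. The polynomial-time algorithms follow directly from this equivalence. It would be interesting to determine in which larger persuasion problems simulation is as useful as arbitrary questions with the same number of answers.

## References

[BSU13] Nadja Betzler, Arkadii Slinko, and Johannes Uhlmann. On the computation of fully proportional representation. *Journal of Artificial Intelligence Research*, 47:475–519, 2013.

[CE21] Andrei Constantinescu and Edith Elkind. Proportional representation under single-crossing preferences revisited. In *AAAI Conference on Artificial Intelligence*, 2021. arXiv:2010.08637.

[HILS23] Keegan Harris, Nicole Immorlica, Brendan Lucier, and Aleksandrs Slivkins. Algorithmic persuasion through simulation: Information design in the age of generative AI. arXiv:2311.18138, version of November 2023.

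[HILS25] Keegan Harris, Nicole Immorlica, Brendan Lucier, and Aleksandrs Slivkins. Algorithmic persuasion through simulation. arXiv:2311.18138, version of February 2025.

[KG11] Emir Kamenica and Matthew Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6):2590–2615, 2011.

[KPR04] Jon Kleinberg, Christos Papadimitriou, and Prabhakar Raghavan. Segmentation problems. *Journal of the ACM*, 51(2):263–280, 2004.

[SYFE15] Piotr Skowron, Lan Yu, Piotr Faliszewski, and Edith Elkind. The complexity of fully proportional representation for single-crossing electorates. *Theoretical Computer Science*, 569:43–57, 2015.

## A Appendix for Section 3: Proof of Lemma 3.2

Let $M=\max_j\sum_{i\in S}w_iu_{ij}\ge 0$, and take any message $m$ of any policy $\sigma$. If no type accepts $m$, it contributes nothing. Otherwise let $j$ be the lowest type that accepts it. Then $y_m\le r_jx_m$ by (1), so $m$ contributes

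$$\sum_{i\in S,\ i\ge j}w_i\big(p_ix_m+(1-p_i)y_m\big)\ \le\ x_m\sum_{i\in S}w_iu_{ij}\ \le\ x_mM.$$

Since $\sum_mx_m=1$, the total is at most $M$. ∎

## B Appendix for Section 4: Proof of Theorem 4.1 and Corollary 4.2

**No policy beats the best menu.** A querying policy has at most $n$ transcripts. Indeed, there are only $T$ types, and $K$ binary answers give at most $2^K$ transcripts. If the queries are fixed in advance, each answer changes at most once as $i$ increases, which gives at most $K+1$ transcripts.

Apply Lemma 3.2 to the set of types producing each transcript. Without loss, the sender then follows every transcript with a cutoff policy. These cutoffs form a menu $J$ with $|J|\le n$. Type $i$ yields at most $\max_{j\in J}u_{ij}$, so she earns at most $f(J)$.

**Every menu is attainable.** Let $J=\{j_1<\dots<j_k\}$ with $k\le n$. By (2), the best entry for type $i$ is the largest $j\in J$ with $j\le i$. If there is none, all entries yield $0$. The query $(\sigma_j,1)$ tests whether $j\le i$, so the last step of Algorithm 1 selects a best entry and earns $f(J)$. It uses $k-1\le K$ non-adaptive queries, or $\lceil\log_2k\rceil\le K$ adaptive ones.

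**Finding the best menu.** Put $j_{k+1}=T+1$. The same description of the best entry gives

$$f(J)=\sum_{s=1}^k c(j_s,j_{s+1}).$$

Hence the path in Algorithm 1 is a best menu. All edge weights take $O(T^2)$ time, using running sums.

Let $D_k(j)$ be the maximum weight of a path from $j$ to $T+1$ with at most $k$ edges. Then $D_k(T+1)=0$, and for $j\le T$,

$$D_0(j)=-\infty,\qquad D_k(j)=\max_{j<l\le T+1}\big\{c(j,l)+D_{k-1}(l)\big\}.$$

Filling this table for $k\le n$ takes $O(T^2n)$ time. To recover the path, start at a $j\le T$ maximizing $D_n(j)$ and follow the maximizers. This proves Theorem 4.1.

In the adaptive case, the upper bound used only that answers are binary. This proves Corollary 4.2. ∎

## C Appendix for Section 5: Proof of Theorem 5.1

Write $V(S)=\max_\sigma\sum_{i\in S}w_iu_i(\sigma)$, and denote unions by juxtaposition. We claim that consecutive intervals of types $A<B<C$, possibly empty, satisfy

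$$V(ABC)+V(B)\ \le\ V(AB)+V(BC). \tag{3}$$

If $B$ is empty, use the optimal policy for $AC$ on both $A$ and $C$. Otherwise, by Lemma 3.2, let $\sigma_j$ be optimal for $ABC$ and $\sigma_k$ for $B$. We may take $k\in B$, since by (2) a lower cutoff can be raised to $\min B$ and a higher one earns nothing.

- If $j\le k$, use $\sigma_j$ on $AB$ and $\sigma_k$ on $BC$. Compared with the left side of (3), only the contribution of $C$ changes, and $u_{ik}\ge u_{ij}$ for $i\in C$.
- If $j>k$, use $\sigma_k$ on $AB$ and $\sigma_j$ on $BC$. The total is unchanged, since $A$ yields $0$ under both policies.

This proves (3).

Now, $G(\mathcal Q)$ is the sum of $V$ over the intervals into which $\mathcal Q$ cuts $[T]$. A further query splits at most one interval, say into $L<R$, and gains $V(L)+V(R)-V(LR)\ge0$. By (3) applied to $(A,L,R)$, extending $L$ to the left cannot lower this gain. By (3) applied to $(L,R,C)$, neither can extending $R$ to the right.

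If $q$ splits an interval of $\mathcal Q'$, then passing to $\mathcal Q$ only extends the two parts in this way. If it splits none, its gain after $\mathcal Q'$ is zero. The theorem follows in both cases. ∎

## D Appendix for Section 6: Extensions

### D.1 Proof of Proposition 6.1

Let $W_0(S)$ be the probability of $S$ times its optimal conditional messaging value. For $1\le k\le K$ and each set $S$ reachable with at most $K-k$ queries, put

$$W_k(S)=\max_q\sum_{B\in q:\ S\cap B\ne\emptyset}W_{k-1}(S\cap B).$$

A policy consists of a first query and an independently chosen continuation for each answer. Utility is additive over types, and an extra query never hurts. By induction, $W_k(S)$ is the largest possible contribution of $S$ with $k$ queries left. The maximizers, followed from $W_K([T])$, therefore form an optimal policy. There are at most $FK$ entries to compute, and each takes $O(T)$ time for each of the $Q$ queries. ∎

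### D.2 Proof of Theorem 6.3

Set $r_i=\infty$ if $p_i=1$. For $t\ge0$ define

$$h_i(t)=w_i\big(p_i+(1-p_i)t\big)\,\mathbb 1\{t\le r_i\},\qquad h_S=\sum_{i\in S}h_i.$$

A message with $x_m>0$ contributes $x_mh_i(y_m/x_m)$ to $w_iu_i(\sigma)$, and one with $x_m=0$ contributes nothing. Placing mass $x_m$ at $y_m/x_m$ gives a finitely supported distribution with mean at most $1$. Every such distribution comes from a policy, since leftover probability in state $0$ can go to one extra message. So, as in the concavification method of [KG11], $V(S)$ is the optimum of $\mathbb E\,h_S(t)$ subject to $\mathbb E\,t\le1$.

**A short list of policies.** Let $Z$ consist of $0$ and the finite $r_i$. Each $h_i$ is convex on the closed interval between consecutive points of $Z$, and nonincreasing from $\max Z$ onwards. Spread the mass inside each such interval to its endpoints, preserving its mean, and move any mass beyond $\max Z$ to $\max Z$. This neither lowers utility nor raises the mean.

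The distributions on $Z$ with mean at most $1$ form a simplex cut by one half-space. Every vertex of this polytope is a point mass or a two-point distribution with mean exactly $1$. The vertices thus give an explicit list $\Sigma$ of $O(T^2)$ policies containing an optimum for every $S$.

**The algorithm.** Answers are monotone in the type. With the count in Appendix B, this shows that transcripts partition $[T]$ into at most $n$ intervals. Conversely, a message with $r_{j-1}<y_m/x_m<r_j$ tests whether $i\ge j$. So any such partition can be learned within budget, by testing all its boundaries or by binary search.

The task is therefore to assign policies from $\Sigma$ to the types $1,\dots,T$ in at most $n$ constant runs. Let $E_k(i,\sigma)$ be the best utility from types $1,\dots,i$ with at most $k$ runs, the last using $\sigma$. With $E_0\equiv-\infty$ and $E_k(0,\sigma)=0$ for $k\ge1$,

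$$E_k(i,\sigma)=w_iu_i(\sigma)+\max\Big\{E_k(i-1,\sigma),\ \max_{\sigma'\in\Sigma}E_{k-1}(i-1,\sigma')\Big\}.$$

The inner maximum is computed once for each $(i,k)$, so the time is $O(Tn|\Sigma|)=O(T^3n)$. Tracing back from $\max_\sigma E_n(T,\sigma)$ gives the intervals and their policies.

**Diminishing returns.** The last two paragraphs of Appendix C apply unchanged, so it suffices to prove (3). First,

$$V(S)=\min\{\ell(1):\ \ell\text{ is affine and }\ell\ge h_S\text{ on }[0,\infty)\}. \tag{4}$$

Indeed, any such $\ell$ is nonnegative, hence nondecreasing, so $\mathbb E\,t\le1$ implies $\mathbb E\,h_S(t)\le\ell(1)$. Equality holds for a supporting line at $\mu=1$ of the bounded concave function $\mu\mapsto\sup\{\mathbb E\,h_S(t):\mathbb E\,t\le\mu\}$, which dominates $h_S$.

Inequality (3) is immediate if $B$ or $C$ is empty, so assume neither is. Let $\ell$ attain (4) for $BC$. Write $w(C)=\sum_{i\in C}w_i$ and

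$$e(t)=\ell(t)-\sum_{i\in C}w_i\big(p_i+(1-p_i)t\big).$$

Then $e$ is affine, $e\ge h_B$ on $[0,r_{\max B}]$, and $e(1)=V(BC)-w(C)$. If $e(1)\ge V(B)$, then (3) follows from $V(ABC)\le V(AB)+w(C)$.

Suppose instead that $e(1)<V(B)$. Then $e$ is strictly decreasing, since otherwise it would dominate $h_B$ on all of $[0,\infty)$, contradicting (4). The function $h_B$ attains its maximum at some $\rho=r_b$ with $b\in B$. We have

$$e(\rho)\ge h_B(\rho)\ge V(B)>e(1),$$

so $\rho<1$. Put $\delta=V(AB)-V(B)\ge0$. For $t\le\rho$ the point mass at $t$ is feasible, and hence

$$h_{AB}(t)\ \le\ V(AB)\ =\ \delta+V(B)\ \le\ \delta+e(\rho)\ \le\ \delta+e(t).$$

Adding $h_C(t)$ gives $h_{ABC}(t)\le\ell(t)+\delta$. This also holds for $t>\rho$, where $h_A(t)=0$. By (4), $V(ABC)\le V(BC)+\delta$, which is (3). ∎
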